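# The null limit of the Wishart kernel two-sample statistic: exact conditions, stable laws and data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet (2026) proved that the integrated squared difference between two Wishart kernel density estimators is asymptotically normal when both samples of $d\times d$ positive definite matrices come from the same density. His theorem requires a bounded continuous density, four integrability conditions, comparable sample sizes, and a deterministic bandwidth $b\to0$ with $nb^{r/2}\to\infty$, where $r=d(d+1)/2$. We determine exactly when the statistic converges at the same scale, for an arbitrary density, shrinking bandwidth sequence, centering and ratio of sample sizes. This yields a necessary and sufficient condition for Ouimet's Gaussian limit. We then show that an empirical centering restores normality for every shrinking bandwidth selected from the pooled sample, provided only that the limiting variance is finite and $\min(n_1,n_2)^2b^{r/2}\to\infty$. Neither condition can be weakened. For Wishart populations, we locate the transition from Gaussian to stable limits.

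## 1. Introduction

Diffusion tensors and realized covariance matrices are examples of data in the cone $\mathcal S_{++}^d$ of positive definite matrices. A basic question about such data is whether two samples have the same law.

In Euclidean space, a classical test uses the integrated squared difference of two kernel density estimators (KDEs); see Hall [10] and Anderson et al. [1]. Fernandes and Monteiro [6] studied related functionals of univariate asymmetric kernels. Ouimet [15] carried the test over to $\mathcal S_{++}^d$ using the Wishart KDE of Belzile et al. [2]. In the notation of Section 2, his main result [15, Theorem 2] is the null limit
$$
b_n^{r/4}\{T_n(b_n)-A_d(b_n)V_{1,1}\}\rightsquigarrow\mathcal N(0,v_dV_{2,2}).\tag{1}
$$
It assumes that the common density $f$ is bounded and continuous, and that $V_{1,1}$, $V_{2,2}$, $\int f(S)|S|^{-(d+1)}\mathrm dS$ and $\int f(S)^2|S|^{-3(d+1)/2}\mathrm dS$ are finite. It also assumes that $n_1/n\to\varrho\in(0,1)$ and that $b_n\to0$ is deterministic with $nb_n^{r/2}\to\infty$. A Wishart population is covered only if its shape parameter exceeds $3d+1$, which excludes the Wishart null in the simulations of [15]. Those simulations also use cross-validated bandwidths, whose theory is left open there.

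We strengthen this theorem in two ways. First, we give necessary and sufficient conditions for convergence, assuming only that the bandwidth shrinks and both sample sizes grow. The obstruction to (1) is the diagonal of the statistic, which has heavy tails when $f$ puts enough mass near singular matrices. Second, we show that estimating $V_{1,1}$ removes this obstruction. The resulting Gaussian limit needs only $V_{2,2}<\infty$, allows much smaller bandwidths, and holds for data-driven bandwidths that need not be close to any deterministic sequence.

The bandwidth threshold in the second result has Euclidean precedents. It appears in Jammalamadaka and Janson [11] for interpoint distances. Li and Yuan [12, Theorem 4] obtain it for the Gaussian-kernel two-sample statistic without its diagonal, under Sobolev smoothness, a deterministic bandwidth and comparable sample sizes. Our proofs borrow several classical devices: Hájek's coupling [9], Tikhomirov's differential equation for characteristic functions [17], de Jong's fourth-order sums [3], geometric bandwidth grids [4, 7], and randomization to derive moment conditions from tightness [8]. The main new step is a law of large numbers that is uniform in the bandwidth under the sole condition $V_{2,2}<\infty$ (Lemma 6).

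Section 2 fixes notation, Section 3 states the results, and Section 4 lists remaining questions. Appendix A proves the results, using technical lemmas established in Appendix B.

## 2. Definitions and notation

Fix $d\ge1$ and put $r=d(d+1)/2$. Write $|X|$ for the determinant, $\mathrm dX$ for coordinate Lebesgue measure, and $\Gamma_d$ for the multivariate gamma function. For $\nu>d-1$, the Wishart density is
$$
K_{\nu,\Sigma}(X)=\frac{|X|^{(\nu-d-1)/2}\exp\{-\operatorname{tr}(\Sigma^{-1}X)/2\}}{|2\Sigma|^{\nu/2}\,\Gamma_d(\nu/2)}.
$$

We work under the null hypothesis throughout. Thus $\mathfrak Z_1,\dots,\mathfrak Z_n$ are independent with a common density $f$ on $\mathcal S_{++}^d$. The first $n_1$ form the first sample and the other $n_2$ form the second. Without loss of generality $n_1\le n_2$. Set
$$
p=\frac{n_1}{n},\qquad q=1-p,\qquad m=\frac{n_1n_2}{n}\in[n_1/2,n_1],\qquad \alpha_i=\frac{\mathbf 1\{i\le n_1\}-p}{\sqrt m}.
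$$
Then $\sum_i\alpha_i=0$ and $\sum_i\alpha_i^2=1$. *Our only standing assumption is that $m\to\infty$ as $n\to\infty$.*

The Wishart KDE $\hat f_b^{(k)}(S)$ is the average of $K_{1/b+d+1,\,bS}(\mathfrak Z_i)$ over the $k$th sample. The test statistic is
$$
T_n(b)=m\int\{\hat f^{(1)}_b(S)-\hat f^{(2)}_b(S)\}^2\,\mathrm dS .
$$
Define
$$
w(X)=|X|^{-(d+1)/2},\qquad \Phi(X,Y)=\log\frac{|(X+Y)/2|}{|X|^{1/2}|Y|^{1/2}},\qquad s(b)=\frac1b+\frac{d+1}2 .
$$
By [15, Proposition 1 and Lemma 4], $T_n(b)=\sum_{i,j}\alpha_i\alpha_j\kappa_b(\mathfrak Z_i,\mathfrak Z_j)$, where
$$
\kappa_b(X,Y)=A_d(b)\{w(X)w(Y)\}^{1/2}e^{-s(b)\Phi(X,Y)},\tag{2}
$$
$$
A_d(b)=\frac{b^{-r}2^{-d/b-2r}\,\Gamma_d\{s(b)\}}{\Gamma_d\{1/(2b)+(d+1)/2\}^2}\sim c_db^{-r/2}\quad(b\to0),\qquad c_d=2^{-d(d+2)/2}\pi^{-r/2}.\tag{3}
$$

Let $\lambda(\mathrm dX)=w(X)\mathrm dX$, $W_i=w(\mathfrak Z_i)$ and $W=W_1$. The constants in (1), of which the first two may be infinite, are
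$$
V_{1,1}=\mathsf EW,\qquad V_{2,2}=\int f^2\,\mathrm d\lambda,\qquad v_d=2^{1-r/2}c_d .
$$
Write $\sigma^2=v_dV_{2,2}$. The law of $W$ has no atoms, because level sets of the determinant are null sets. We use the estimators
$$
\hat V_{1,1}=\sum_i\alpha_i^2W_i,\qquad \hat\sigma_n^2(b)=\frac{2b^{r/2}}{n^2}\sum_{i\ne j}\kappa_b(\mathfrak Z_i,\mathfrak Z_j)^2 .
$$
By (2), the empirically centered statistic is
$$
S_n(b):=b^{r/4}\{T_n(b)-A_d(b)\hat V_{1,1}\}=b^{r/4}\sum_{i\ne j}\alpha_i\alpha_j\kappa_b(\mathfrak Z_i,\mathfrak Z_j).\tag{4}
$$
A *pooled bandwidth* is a positive, measurable, symmetric function of $(\mathfrak Z_1,\dots,\mathfrak Z_n)$. Constants are included.

The notation $u\ll v$ means $|u|\le Cv$ for large $n$ or small $b$, where $C$ depends only on quantities held fixed. We write $u\asymp v$ if also $v\ll u$. Convergence in distribution is denoted by $\rightsquigarrow$, and $N$ is a standard normal variable independent of all others.

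## 3. Main results

Our first result describes all limits at the scale of (1) under deterministic centering. It reduces the problem to a sum of independent scalar variables.

**Theorem 1** (Exact conditions under deterministic centering). *Let $f$ be any density, and let $b_n\to0$ be any deterministic sequence of bandwidths.*

*(a) Let $t_n$ be real numbers and put $R_n=b_n^{r/4}\{A_d(b_n)\hat V_{1,1}-t_n\}$. Then $b_n^{r/4}\{T_n(b_n)-t_n\}$ converges in distribution if and only if $V_{2,2}<\infty$ and $R_n$ converges in distribution. In that case, if $R_n\rightsquigarrow R$, the limit is $R+\sigma N$.*

*(b) Suppose that the constants $V_{1,1}$ and $V_{2,2}$ in (1) are finite. Then (1) holds if and only if*
$$
\mathsf E\min\Big\{\frac{W^2}{m\,b_n^{r/2}},\ \frac{W}{b_n^{r/4}}\Big\}\longrightarrow0.\tag{5}
$$

**Remark 1.** The proof shows that (5) implies $mb_n^{r/2}\to\infty$. The converse is immediate when $\mathsf EW^2<\infty$, which is one of Ouimet's assumptions. Thus Theorem 1 contains [15, Theorem 2]. It dispenses with boundedness, continuity, the condition on $\int f(S)^2|S|^{-3(d+1)/2}\mathrm dS$ and the comparability of sample sizes, and it settles the case $\mathsf EW^2=\infty$.

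Next we replace $V_{1,1}$ by its estimator. No moment of $W$ is then needed, and the bandwidth may be random.

**Theorem 2** (Gaussian limit with a data-driven bandwidth). *Assume $V_{2,2}<\infty$. Let $\tilde b_n$ be pooled bandwidths such that*
$$
\tilde b_n\to0\quad\text{and}\quad m^2\,\tilde b_n^{\,r/2}\to\infty\qquad\text{in probability}.\tag{6}
$$
*Let $\hat b_n=\tilde b_n$ or, more generally, let $\hat b_n$ be any random bandwidth with $\hat b_n/\tilde b_n\to1$ in probability. Then*
$$
\hat b_n^{\,r/4}\{T_n(\hat b_n)-A_d(\hat b_n)\hat V_{1,1}\}\rightsquigarrow\mathcal N(0,v_dV_{2,2}),
$$
*and $\hat\sigma_n^2(\hat b_n)\to v_dV_{2,2}$ in probability. Hence $S_n(\hat b_n)/\hat\sigma_n(\hat b_n)\rightsquigarrow\mathcal N(0,1)$.*

**Remark 2.** The theorem covers the pooled least-squares and likelihood cross-validation rules of [15] whenever the search is restricted to an interval whose endpoints satisfy (6). Nothing else needs to be known about the selector. For comparable samples and $b_n=n^{-\gamma}$, the admissible range grows from $0<\gamma<2/r$ to $0<\gamma<4/r$.

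Each of the two conditions in Theorem 2 is necessary when the other holds.

**Proposition 3.** *Let $b_n\to0$ be deterministic.*

*(a) If $m^2b_n^{r/2}\to\infty$ and $V_{2,2}=\infty$, then $S_n(b_n)$ is not tight.*

*(b) If $V_{2,2}<\infty$ and $m^2b_n^{r/2}\not\to\infty$, then $S_n(b_n)$ does not converge in distribution to $\mathcal N(0,\sigma^2)$.*

For Wishart populations, all these conditions become explicit.

**Corollary 4** (Wishart populations). *Let $f=K_{\nu,\Sigma}$, let $\beta=(\nu-d+1)/(d+1)$, and let $b_n\to0$ be deterministic. Put $\theta_n=m^{2-2/\beta}b_n^{r/2}$.*

*(a) The assumption $V_{2,2}<\infty$ of Theorem 2 holds if and only if $\nu>(3d+1)/2$.*

*(b) We have $V_{1,1}<\infty$ if and only if $\nu>2d$. In that case, (1) holds if and only if*
$$
\begin{cases}
mb_n^{r/2}\to\infty,&\text{when }\nu>3d+1,\\
mb_n^{r/2}/\log m\to\infty,&\text{when }\nu=3d+1,\\
\theta_n\to\infty,&\text{when }2d<\nu<3d+1.
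\end{cases}
$$

*(c) Let $2d<\nu<3d+1$ and suppose that $n_1/n$ converges. There is a nondegenerate $\beta$-stable variable $\Lambda$ such that, if $\theta_n\to\theta\in[0,\infty)$, then*
$$
m^{1-1/\beta}b_n^{r/2}\{T_n(b_n)-A_d(b_n)V_{1,1}\}\rightsquigarrow\Lambda+\theta^{1/2}\sigma N .
$$

**Remark 3.** The Wishart null simulated in [15] has $d=2$ and $\nu=5$. For it, (1) holds exactly when $mb_n^3\to\infty$.

The stable regime also occurs at ordinary bandwidths. Take $d=3$, $\nu=7$, equal sample sizes, and the density estimation order $b_n=n^{-2/(r+4)}$ of [2]. The density is bounded and continuous, $V_{1,1}$ and $V_{2,2}$ are finite, and $nb_n^{r/2}\to\infty$. Yet $\theta_n\asymp n^{-1/5}$, so the left side of (1) is not even tight. Theorem 2 still applies.

## 4. Conclusion and outlook

At the scale $b^{r/4}$, every null limit of the statistic under deterministic centering is the sum of a Gaussian variable and an independent contribution from the determinants of the observations. Empirical centering removes the second term and gives a normal calibration that remains valid after bandwidth selection.

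We have not treated unequal bandwidths, power, or other normalizations when $V_{2,2}=\infty$. We also leave open for which densities unrestricted cross-validation satisfies (6).

## Appendix A. Proofs

The following conventions apply in both appendices. Put $h=b^{r/2}$ and $\mu=n/m=1/(pq)$. For a Borel set $G$, let
$$
\kappa_b^G(X,Y)=\kappa_b(X,Y)\mathbf 1_G(X)\mathbf 1_G(Y),\qquad \sigma_G^2=v_d\int_Gf^2\,\mathrm d\lambda .
$$
Let $H_b^G$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $h^{1/2}\kappa_b^G(\mathfrak Z_i,\mathfrak Z_j)/n$. We omit $G$ when it is the whole cone. The sets
$$
G_M=\{w\le M,\ f\le Mw\}
$$
increase to the whole cone as $M\to\infty$.

*Random labels.* Let $\eta$ be a uniformly random permutation of the vector $\sqrt n\,\alpha$, independent of the data. Write $\mathsf E^*$ for expectation over $\eta$ alone. By exchangeability, replacing $\sqrt n\,\alpha$ by $\eta$ preserves the joint law of $\hat V_{1,1}$, the process $S_n(\cdot)$ and any pooled bandwidth. After this replacement, $S_n(b)=\eta^\top H_b\eta$.

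*Random signs.* Let $\Pi$ be a multilinear polynomial of degree at most two in independent uniform signs. Bonami's lemma [14, Section 9.1] states that $\mathsf E\Pi^4\le81(\mathsf E\Pi^2)^2$. The Paley–Zygmund inequality then gives $\mathsf P(\Pi^2\ge\mathsf E\Pi^2/2)\ge1/324$. Applying this conditionally yields:

**(P)** If a sequence of such polynomials, with random coefficients independent of the signs, is tight, then the sum of the squared coefficients is $O_{\mathsf P}(1)$.

### A.1. Proof of Theorem 1

We reduce part (a) to a factorization of characteristic functions (Step 1), derive tail bounds from tightness (Step 2), and prove the factorization (Step 3). Step 4 gives part (b).

Write $b=b_n$, $a=mh^{1/2}$, and
$$
T_n^\circ=h^{1/2}\{T_n(b)-t_n\}=R_n+S_n(b).
$$
We have $R_n=\sum_i\gamma_iW_i-h^{1/2}t_n$ with $\gamma_i=h^{1/2}A_d(b)\alpha_i^2$. These weights equal $\gamma_1\asymp1/a$ on the first sample and $\gamma_n\le\gamma_1$ on the second.

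**Step 1: reduction.** If $T_n^\circ$ is tight, Lemma 9 gives $a\to\infty$ and $V_{2,2}<\infty$. Whenever $V_{2,2}<\infty$, Lemmas 7(a) and 5(c) give
$$
\mathsf ES_n(b)^2\ll\mathsf E\|H_b\|_F^2\ll1,\tag{A.1}
$$
so that $T_n^\circ$ is tight if and only if $R_n$ is tight.

Hence either side of the equivalence in (a) implies that $V_{2,2}<\infty$, $a\to\infty$ and $R_n$ is tight. Assume these three facts. By Lévy's continuity theorem, it suffices to prove that
$$
\mathsf Ee^{\mathrm itT_n^\circ}-e^{-t^2\sigma^2/2}\,\mathsf Ee^{\mathrm itR_n}\to0,\qquad t\in\mathbb R.\tag{A.2}
$$

**Step 2: tail bounds.** We claim that
$$
m\,\mathsf E\min(1,W^2/a^2)\ll1,\qquad\lim_{B\to\infty}\limsup_{n\to\infty}m\,\mathsf P(W>Ba)=0.\tag{A.3}
$$
Replace the first sample by an independent copy and subtract the two versions of $R_n$. This shows that $a^{-1}\sum_{i\le n_1}(W_i-W_i')$ is tight. Inserting random signs does not change its law, so (P) gives
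$$
\Sigma_n:=a^{-2}\sum_{i\le n_1}(W_i-W_i')^2=O_{\mathsf P}(1).
$$
Therefore $\mathsf Ee^{-\Sigma_n}=\{\mathsf Ee^{-(W-W')^2/a^2}\}^{n_1}$ is bounded away from zero, and $\max_{i\le n_1}|W_i-W_i'|/a=O_{\mathsf P}(1)$. These two facts give (A.3) with $|W-W'|$ in place of $W$.

Let $w_0$ be a median of $W$. Restricting to the event $\{W'\le w_0\}$ gives (A.3) with $(W-w_0)_+$ in place of $W$. This variable is not almost surely zero, so $m/a^2\ll1$. Since $W\le(W-w_0)_++w_0$, the claim follows.

**Step 3: factorization.** Use random labels, and let $I=\{i:\eta_i>0\}$ index the first sample. Then
$$
R_n=C_n+(\gamma_1-\gamma_n)\sum_{i\in I}W_i,
$$
where $C_n$ does not depend on $\eta$. Define $R_n^B$ by replacing $W_i$ with $W_i^B=\min(W_i,Ba)$ in the sum over $I$. Then $\mathsf P(R_n\ne R_n^B)\le n_1\mathsf P(W>Ba)$.

Since $\mathbf 1_I(i)=p+\mu^{-1/2}\eta_i$ and $\sum_i\eta_i=0$, we can write $R_n^B=C_n'+\ell^\top\eta$. Here $C_n'$ does not depend on $\eta$, and
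$$
\ell_i=(\gamma_1-\gamma_n)\mu^{-1/2}\Big(W_i^B-\frac1n\sum_jW_j^B\Big).
$$
For fixed $B$, we have $\sum_i\ell_i=0$ and $\sqrt\mu\max_i|\ell_i|\ll1$. By (A.3), $\mathsf E\|\ell\|^2\ll ma^{-2}\mathsf E(W_1^B)^2\ll1$. Thus Lemma 8 applies.

Multiply its conclusion by $e^{\mathrm itC_n'}$ and take expectations. This gives (A.2) with $R_n^B$ and $R_n^B+S_n(b)$ in place of $R_n$ and $T_n^\circ$. Letting $B\to\infty$ and using (A.3) proves (A.2), and hence (a).

**Step 4: the Gaussian case.** Take $t_n=A_d(b)V_{1,1}$. Then $R_n=\sum_i\xi_i$ with $\xi_i=\gamma_i(W_i-\mathsf EW)$. By (a), the limit (1) holds if and only if $R_n\to0$ in probability. With $\psi(x)=\min(x^2,x)$, condition (5) reads $m\mathsf E\psi(W/a)\to0$.

Assume (5). Since $\psi(x)/x$ is nondecreasing and $\sum_i\gamma_i/\gamma_1\le4m$,
$$
\delta_n:=\sum_i\mathsf E\psi(\gamma_iW)\le4m\,\mathsf E\psi(\gamma_1W)\to0.
$$
Split each $\gamma_iW_i$ according to whether it exceeds $1$, and center both parts. This gives $\mathsf E|R_n|\le\delta_n^{1/2}+2\delta_n\to0$.

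Conversely, assume $R_n\to0$ in probability. Step 1 gives $a\to\infty$, so $\max_i\mathsf P(|\xi_i|>\epsilon)\to0$ for every $\epsilon>0$. For independent summands with this property whose sum tends to zero in probability, the degenerate convergence criterion [16, Chapters 3–4] gives
$$
\sum_i\mathsf E(\xi_i\mathbf 1\{|\xi_i|\le1\})\to0,\qquad\sum_i\mathsf{Var}(\xi_i\mathbf 1\{|\xi_i|\le1\})\to0 .
$$
The $\xi_i$ are centered and eventually exceed $-1$. The first limit therefore says that $\sum_i\mathsf E(\xi_i\mathbf 1\{\xi_i>1\})\to0$. Combined with the second, this yields $\sum_i\mathsf E\psi(|\xi_i|)\to0$.

In particular, $m\mathsf E\psi(|W-\mathsf EW|/a)\to0$. Since $\psi(x/a)\ge\psi(x)/a^2$ for $a\ge1$ and $W$ is not constant, it follows that $m/a^2=1/(mh)\to0$. The inequality $\psi(x+y)\le4\psi(x)+4\psi(y)$ now gives (5). ∎

### A.2. Proof of Theorem 2

Any random bandwidth satisfying (6) lies, with probability tending to one, in a deterministic interval of the kind considered in Lemma 6. Since $\hat\sigma_n^2(b)=2\|H_b\|_F^2$, that lemma proves the consistency of $\hat\sigma_n^2(\hat b_n)$. It also gives $\|H_{2\tilde b_n}\|_F=O_{\mathsf P}(1)$. Lemma 8 with $\ell=0$ gives $S_n(\tilde b_n)\rightsquigarrow\mathcal N(0,\sigma^2)$.

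It remains to pass from $\tilde b_n$ to $\hat b_n$. Write $S_n(b)=b^{r/4}A_d(b)F\{s(b)\}$, where
$$
F(s)=\sum_{i\ne j}\alpha_i\alpha_j(W_iW_j)^{1/2}e^{-s\Phi(\mathfrak Z_i,\mathfrak Z_j)}.
$$
Put $\tilde s=s(\tilde b_n)$. Choose deterministic $\delta_n\to0$ such that $\mathsf P\{|s(\hat b_n)-\tilde s|>\delta_n\tilde s\}\to0$. By (3), the ratio of the factors $b^{r/4}A_d(b)$ at $\hat b_n$ and $\tilde b_n$ tends to one in probability. It therefore suffices to show that
$$
\tilde b_n^{\,r/4}A_d(\tilde b_n)\int_{|s-\tilde s|\le\delta_n\tilde s}|F'(s)|\,\mathrm ds\to0\quad\text{in probability}.\tag{A.4}
$$

This expression does not involve $\hat b_n$, so we may use random labels. For $s\ge3\tilde s/4$ and small $\tilde b_n$,
$$
\Phi e^{-s\Phi}\le12\,\tilde s^{-1}e^{-2\tilde s\Phi/3}\le12\,\tilde s^{-1}e^{-s(2\tilde b_n)\Phi}.
$$
By Lemma 7(a) and (3), the $\mathsf E^*$-expectation of the left side of (A.4) is then $\ll\delta_n\|H_{2\tilde b_n}\|_F=o_{\mathsf P}(1)$. ∎

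### A.3. Proof of Proposition 3

Part (a) is contained in Lemma 9(b). For part (b), pass to a subsequence on which $m^2h$ is bounded. Fix $G=G_M$. For each pair $e=\{i,j\}$, put $\xi_e=2h^{1/2}\alpha_i\alpha_j\kappa_b^G(\mathfrak Z_i,\mathfrak Z_j)$. Define
$$
S^G=\sum_e\xi_e,\qquad\varphi_n(t)=\mathsf Ee^{\mathrm itS^G},\qquad\Psi_n(t)=\sum_e\mathsf E(e^{\mathrm it\xi_e}-1).
$$

**Step 1: compound Poisson approximation.** We have $\varphi_n'(t)=\mathrm i\sum_e\mathsf E(\xi_ee^{\mathrm itS^G})$. In the term indexed by $e$, delete from the exponent the pairs that share exactly one index with $e$. The expectation then factorizes. Replace the characteristic function of the sum over pairs disjoint from $e$ by $\varphi_n(t)$.

For $0\le t\le1$, the total error is at most
$$
\sum_{|e\cap e'|=1}\mathsf E|\xi_e\xi_{e'}|+\sum_{e\cap e'\ne\emptyset}\mathsf E|\xi_e|\,\mathsf E|\xi_{e'}|\ll h\sum_i\alpha_i^2\Big(\sum_j|\alpha_j|\Big)^2=4mh\to0,
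$$
by (B.2). Thus $\varphi_n'=\Psi_n'\varphi_n+o(1)$ uniformly on $[0,1]$. On that interval, $|\Psi_n|\le\sum_e\mathsf E|\xi_e|\ll mh^{1/2}\ll1$. Hence $\varphi_n(1)=e^{\Psi_n(1)}+o(1)$.

**Step 2: comparison with the Gaussian law.** Let $\omega(x)=\cos x-1+x^2/2\ge0$. By Lemma 5(c),
$$
\operatorname{Re}\Psi_n(1)=-\sigma_G^2/2+\sum_e\mathsf E\omega(\xi_e)+o(1).
$$
First take $M=M_0$ so large that $\sigma_G>0$. By (B.2), $h\mathsf E[(\kappa_b^G)^2\mathbf 1\{h\kappa_b^G\le\delta\}]\le\delta\,\mathsf E\kappa_b^G\ll\delta$. For a small fixed $\delta>0$, therefore, $h\mathsf E[(\kappa_b^G)^2\mathbf 1\{h\kappa_b^G>\delta\}]$ is bounded away from zero.

For pairs within the first sample, $\xi_e\ge c\,h\kappa_b^G$ with $c>0$, because $m^2h$ is bounded. Also, $\omega(x)/x^2$ is bounded away from zero for $x\ge c\delta$. Summing over these pairs gives $\liminf_n\sum_e\mathsf E\omega(\xi_e)\ge c_0>0$. The sum is nondecreasing in $M$, so
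$$
\liminf_n|\varphi_n(1)|\ge e^{c_0-\sigma^2/2}\qquad\text{for every }M\ge M_0.
$$

By Lemmas 7(a) and 5(c), $\limsup_n\mathsf E\{S_n(b)-S^G\}^2\le C(\sigma^2-\sigma_G^2)$ with $C$ absolute. Letting $M\to\infty$ yields $\liminf_n|\mathsf Ee^{\mathrm iS_n(b)}|>e^{-\sigma^2/2}$ along the subsequence. ∎

### A.4. Proof of Corollary 4

The integral $\int|S|^{u-(d+1)/2}e^{-\operatorname{tr}(\Sigma^{-1}S)}\mathrm dS$ is finite exactly when $u>(d-1)/2$. Taking $u=\nu-d-1$ proves (a).

The variable $|\mathfrak Z_1|/|\Sigma|$ is distributed as a product of independent chi-square variables with degrees of freedom $k,k+1,\dots,\nu$, where $k=\nu-d+1$ [13, Section 3.2]. The ratio $\mathsf P(\chi_k^2\le x)/x^{k/2}$ is bounded and has a positive limit as $x\to0$. The other factors have finite moments of order $-k/2$. By dominated convergence, $\mathsf P(W>x)\sim Cx^{-\beta}$ with $C>0$. Thus $V_{1,1}<\infty$ exactly when $\beta>1$, that is, $\nu>2d$. In that case $V_{2,2}<\infty$ as well.

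Condition (5) forces $a=mh^{1/2}\to\infty$, and so does each condition in (b). As $a\to\infty$, the quantity $m\mathsf E\psi(W/a)$ has order $ma^{-2}$ if $\beta>2$, order $ma^{-2}\log a$ if $\beta=2$, and order $ma^{-\beta}=\theta_n^{-\beta/2}$ if $1<\beta<2$. When $\beta=2$, either condition implies $\sqrt m\le a\le m$ eventually, so $\log a\asymp\log m$. Theorem 1(b) now gives (b).

For $1<\beta<2$, the generalized central limit theorem [5, Section XVII.5] gives $j^{-1/\beta}\sum_{i\le j}(W_i-\mathsf EW)\rightsquigarrow\Lambda_1$ as $j\to\infty$, with $\Lambda_1$ nondegenerate and $\beta$-stable. Let $\Lambda_2$ be an independent copy, and let $\varrho=\lim p$. The estimator $\hat V_{1,1}$ weights the two sample means by $q$ and $p$, and $m=qn_1=pn_2$. Hence
$$
c_dm^{1-1/\beta}(\hat V_{1,1}-V_{1,1})\rightsquigarrow\Lambda:=c_d\{(1-\varrho)^{2-1/\beta}\Lambda_1+\varrho^{2-1/\beta}\Lambda_2\}.
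$$
With $t_n=A_d(b_n)V_{1,1}$, this says that $\theta_n^{1/2}R_n\rightsquigarrow\Lambda$. The statistic in (c) equals $\theta_n^{1/2}\{R_n+S_n(b_n)\}$. Apply Theorem 1(a) if $\theta>0$, and (A.1) if $\theta=0$. ∎

## Appendix B. Technical lemmas

The first lemma shows that the kernel is an approximate identity on $L^2(\lambda)$. For $s\ge d$, define
$$
z(s)=\int e^{-s\Phi(X,Y)}\lambda(\mathrm dY),\qquad P_sg(X)=\frac1{z(s)}\int e^{-s\Phi(X,Y)}g(Y)\,\lambda(\mathrm dY).
$$

**Lemma 5.** *(a) The number $z(s)$ is finite, does not depend on $X$, and satisfies $z(s)\sim c_d^{-1}s^{-r/2}$ as $s\to\infty$. Moreover,*
$$
\frac{w(Y)}{w(X)}\le4^re^{(d+1)\Phi(X,Y)},\qquad\kappa_b(X,Y)\le2^rA_d(b)w(X)e^{-\Phi(X,Y)/b}.\tag{B.1}
$$

*(b) If $g\in L^2(\lambda)$, then $g^*:=\sup_{s\ge d}P_s|g|\in L^2(\lambda)$, and $\sup_{s\ge s_0}|P_sg-g|\to0$ in $L^2(\lambda)$ as $s_0\to\infty$.*

*(c) If $\sigma_G<\infty$, then $2h\,\mathsf E\kappa_b^G(\mathfrak Z_1,\mathfrak Z_2)^2\to\sigma_G^2$ as $b\to0$. If $G=G_M$, then $\sigma_G<\infty$ and*
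$$
\sup_{X,Y}\kappa_b^G(X,Y)\ll1/h,\qquad\sup_X\mathsf E\kappa_b^G(X,\mathfrak Z_1)\ll1.\tag{B.2}
$$

*Proof.* (a) Congruences act transitively on the cone and preserve $\Phi$ and $\lambda$, so we may take $X$ to be the identity. The matrix beta integral gives $z(s)=2^{ds}\Gamma_d(s/2)^2/\Gamma_d(s)$, and Stirling's formula gives the stated equivalent.

If $x_1,\dots,x_d$ are the logarithms of the eigenvalues of $X^{-1}Y$, then
$$
\Phi(X,Y)=\sum_j\log\cosh(x_j/2)\ge\frac12\sum_j|x_j|-d\log2 .
$$
This proves the first bound in (B.1). The second follows from (2).

(b) Let $\delta(X,Y)=(\sum_jx_j^2)^{1/2}$ be the affine-invariant Riemannian distance. The formula for $\Phi$ shows that $\Phi\ge c\min(\delta^2,1)$ for some $c>0$. By invariance, a ball of radius $t\le5$ has $\lambda$-measure $\asymp t^r$, uniformly in its center.

Let $\mathcal Mg(X)$ be the supremum of the averages of $|g|$ over balls centered at $X$ of radius at most $1$. The Vitali covering lemma shows that $\mathcal M$ is of weak type $(1,1)$. By Marcinkiewicz interpolation, it is bounded on $L^2(\lambda)$.

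Summing over annuli with radii $2^ks^{-1/2}$ bounds the contribution of $\{\delta\le1\}$ to $P_s|g|$ by $C\mathcal Mg$. On $\{\delta>\epsilon\}$, for $0<\epsilon\le1$, we have
$$
e^{-s\Phi}/z(s)\le Cs^{r/2}e^{-c\epsilon^2(s-d)}e^{-d\Phi}.
$$
Taking $\epsilon=1$ gives $g^*\le C(\mathcal Mg+P_d|g|)$. The operator $P_d$ has a symmetric Markov kernel, so it is a contraction of $L^2(\lambda)$. Thus $\|g^*\|_2\le C\|g\|_2$.

The last display also shows that $P_sg\to g$ pointwise when $g$ is continuous with compact support. For such $g$, the second assertion follows by dominated convergence. It extends to all of $L^2(\lambda)$ by density and the bound on $g^*$.

(c) With $g=f\mathbf 1_G$, parts (a) and (b) give
$$
2h\,\mathsf E(\kappa_b^G)^2=2hA_d(b)^2z\{2s(b)\}\int g\,P_{2s(b)}g\,\mathrm d\lambda\to v_d\int g^2\,\mathrm d\lambda.
$$
On $G_M$ we have $f^2w\le M^3f$, so $\sigma_{G_M}<\infty$. The two suprema in (B.2) are at most $MA_d(b)$ and $M^2A_d(b)z\{s(b)\}$, respectively. ∎

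The second lemma controls $H_b^G$ at all admissible bandwidths simultaneously. For a symmetric matrix $H$ with zero diagonal, put
$$
\Delta(H)=\operatorname{tr}H^4+\mu\sum_i\Big(\sum_jH_{ij}^2\Big)^2+\mu^2\sum_{i,j}H_{ij}^4 .
$$

**Lemma 6.** *Assume $V_{2,2}<\infty$. Let $\mathcal B_n=[\underline b_n,\bar b_n]$ be deterministic intervals with $\bar b_n\to0$ and $m^2\underline b_n^{r/2}\to\infty$. Then, in probability,*

*(a) $\sup_{b\in\mathcal B_n}\big|2\|H_b^G\|_F^2-\sigma_G^2\big|\to0$ for every Borel set $G$;*

*(b) $\sup_{b\in\mathcal B_n}\Delta(H_b^G)\to0$ for $G=G_M$.*

*Proof.* (a) Let $g=f\mathbf 1_G$, and let $J_n(s)$ be the $U$-statistic with kernel
$$
k_s(X,Y)=w(X)w(Y)\mathbf 1_G(X)\mathbf 1_G(Y)e^{-s\Phi(X,Y)}/z(s).
$$
By (2), (3) and Lemma 5(a), $2\|H_b^G\|_F^2=\{v_d+o(1)\}J_n\{2s(b)\}$ uniformly on $\mathcal B_n$.

Fix $\rho>1$. Let $\mathcal G_n$ be a minimal set of consecutive powers of $\rho$ whose convex hull contains $\{2s(b):b\in\mathcal B_n\}$. Then
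$$
\min\mathcal G_n\to\infty,\qquad L_n:=n^2z(\max\mathcal G_n)\to\infty.
$$
Both $z(s)$ and $z(s)J_n(s)$ are nonincreasing, and $z(\rho s)/z(s)\to\rho^{-r/2}$. Since $\rho$ may be arbitrarily close to $1$, it suffices to prove that $J_n(s)\to\int g^2\mathrm d\lambda$ in probability, uniformly over $s\in\mathcal G_n$.

*Truncation.* Let $k_s'=\min(k_s,n^2)$. Put $\chi(x)=\min(x,1/x)$ and $u_s(X)=w(X)^2/\{n^2z(s)\}$. On $G\times G$,
$$
(k_s')^2/n^2=k_s\,\chi(k_s/n^2),\qquad k_s/n^2=u_s(X)\,e^{-s\Phi}\,w(Y)/w(X).
$$
We have $\chi\le\chi^{1/2}$ and $\chi(xy)\le\chi(x)\max(y,1/y)$. By (B.1), it follows that for $s\ge4d$,
$$
\chi(k_s/n^2)\le2^r\chi\{u_s(X)\}^{1/2}e^{3s\Phi/4}.
$$
Since $z(s/4)\ll z(s)$, this gives
$$
n^{-2}\,\mathsf E(k_s')^2\ll\int g\,g^*\,\chi(u_s)^{1/2}\,\mathrm d\lambda .
$$
Up to constant factors, $u_s(X)$ is a geometric progression along $\mathcal G_n$, and it is at most $w(X)^2/L_n$. Hence $\sum_{s\in\mathcal G_n}\chi(u_s)^{1/2}\ll\min(1,wL_n^{-1/2})$. As $gg^*$ is integrable, dominated convergence yields
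$$
\sum_{s\in\mathcal G_n}n^{-2}\,\mathsf E(k_s')^2\to0.\tag{B.3}
$$
In particular, $\sum_{s\in\mathcal G_n}n^2\mathsf P(k_s>n^2)\to0$. With probability tending to one, $J_n(s)$ therefore equals the $U$-statistic $J_n'(s)$ with kernel $k_s'$, for all $s\in\mathcal G_n$.

*Hoeffding decomposition.* Put $\pi_s(X)=\mathsf Ek_s'(X,\mathfrak Z_1)$. Then
$$
J_n'(s)=\frac2n\sum_i\pi_s(\mathfrak Z_i)-\mathsf E\pi_s(\mathfrak Z_1)+D_s,\qquad\mathsf ED_s^2\le\frac{2\,\mathsf E(k_s')^2}{n(n-1)}.
$$
By (B.3), $\max_{s\in\mathcal G_n}|D_s|\to0$ in probability.

We have $0\le\pi_s\le w\mathbf 1_GP_sg$. The upper bound is attained wherever $4^rw^2\le L_n$, because there $k_s(X,\cdot)\le n^2$ by (B.1). Lemma 5(b) thus gives
$$
\mathsf E\max_{s\in\mathcal G_n}|\pi_s-wg|(\mathfrak Z_1)\le\int g\max_{s\in\mathcal G_n}|P_sg-g|\,\mathrm d\lambda+\int_{\{4^rw^2>L_n\}}gg^*\,\mathrm d\lambda\to0.
$$
Finally, $n^{-1}\sum_i(wg)(\mathfrak Z_i)\to\int g^2\mathrm d\lambda$ by the law of large numbers. This proves (a).

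(b) Expand $\Delta(H_b^G)$ according to the number of distinct indices and apply (B.2).

- Terms with two indices have total expectation $\ll\mu^2n^{-2}h^{-1}=1/(m^2h)$.
- Terms with three indices have the form $H_{ij}^2H_{ik}^2$ and contribute $\ll\mu/n=1/m$.
- Terms with four indices are cycles. Bounding one kernel by $C/h$ and integrating along the remaining path shows that they contribute $\ll h$.

For $b'/2\le b\le b'$, we have $0\le H_b^G\le CH_{b'}^G$ entrywise. Summing over the $O(\log m)$ points $b'=2^{-k}\bar b_n$ in $\mathcal B_n$ gives
$$
\mathsf E\sup_{b\in\mathcal B_n}\Delta(H_b^G)\ll\frac1{m^2\underline b_n^{r/2}}+\frac{\log m}m+\bar b_n^{\,r/2}\to0.\qquad∎
$$

The third lemma concerns deterministic coefficients, so that only the labels are random.

**Lemma 7.** *Let $m\ge1$, and let $H$ be a symmetric $n\times n$ matrix with zero diagonal.*

*(a) We have $\mathsf E(\eta^\top H\eta)^2\le C\|H\|_F^2$ for an absolute constant $C$.*

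*(b) Suppose that $\Delta(H)\le1$, that $\sum_i\ell_i=0$, and that $\|H\|_F$, $\|\ell\|$ and $\sqrt\mu\max_i|\ell_i|$ are at most $B$. Then*
$$
\Big|\mathsf Ee^{\mathrm it(\eta^\top H\eta+\ell^\top\eta)}-e^{-t^2\|H\|_F^2}\,\mathsf Ee^{\mathrm it\ell^\top\eta}\Big|\le C_{B,t}\{\Delta(H)^{1/4}+m^{-1/4}\}.
$$

*Proof.* *Coupling.* Let $\pi$ be a uniform random permutation, and let $n'$ be an independent binomial $(n,p)$ variable. Set
$$
\eta_i=\sqrt\mu\,(\mathbf 1\{\pi(i)\le n_1\}-p),\qquad\varepsilon_i=\sqrt\mu\,(\mathbf 1\{\pi(i)\le n'\}-p),\qquad\zeta=\eta-\varepsilon .
$$
The $\varepsilon_i$ are independent, with mean $0$, variance $1$ and $\mathsf E\varepsilon_i^4=\mathsf E\eta_i^4\le\mu\le n$. The pairs $(\eta_i,\varepsilon_i)$ are exchangeable. Also,
$$
\|\eta\|^2=n,\qquad\mathsf E\|\varepsilon\|^4\le2n^2,\qquad\mathsf E\|\zeta\|^4=\mu^2\mathsf E(n'-n_1)^2=n^2/m.
$$

Put $x_{ij}=\eta_i\eta_j-\varepsilon_i\varepsilon_j=\zeta_i\eta_j+\varepsilon_i\zeta_j$. Let $e_2=\mathsf Ex_{12}^2$, $e_1=\mathsf Ex_{12}x_{13}$ and $e_0=\mathsf Ex_{12}x_{34}$. Exchangeability and the Cauchy–Schwarz inequality give
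$$
e_2\le\frac{2\,\mathsf E\{\|\zeta\|^2(\|\eta\|^2+\|\varepsilon\|^2)\}}{n(n-1)}\ll m^{-1/2}.
$$
The sum $\sum_{j\ne1}x_{1j}=-\eta_1^2-\varepsilon_1\sum_{j\ne1}\varepsilon_j$ has second moment at most $4n$. Expanding its square gives $e_1\ll1/n$. Likewise, $\sum_{i\ne j}x_{ij}=-n-\sum_{i\ne j}\varepsilon_i\varepsilon_j$ has second moment at most $3n^2$, which gives $e_0\ll1/n^2$.

With $\mathbf 1$ the vector of ones, we obtain
$$
\begin{aligned}
\mathsf E(\eta^\top H\eta-\varepsilon^\top H\varepsilon)^2
&=2\|H\|_F^2e_2+4(\|H\mathbf 1\|^2-\|H\|_F^2)e_1\\
&\quad+\{(\mathbf 1^\top H\mathbf 1)^2-4\|H\mathbf 1\|^2+2\|H\|_F^2\}e_0\\
&\ll m^{-1/2}\|H\|_F^2+\|H\|_{\mathrm{op}}^2 .
\end{aligned}
$$
The implied constants so far are absolute. Since $\mathsf E(\varepsilon^\top H\varepsilon)^2=2\|H\|_F^2$, part (a) follows.

For (b), write $\Delta=\Delta(H)$. We have $\|H\|_{\mathrm{op}}^4\le\Delta$ and
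$$
\mathsf E(\ell^\top\zeta)^2=\|\ell\|^2(\mathsf E\zeta_1^2-\mathsf E\zeta_1\zeta_2)\le2B^2m^{-1/2}.
$$
It therefore suffices to prove (b) with $\varepsilon$ in place of $\eta$.

*Independent labels.* For $|u|\le|t|$, put $F=\exp(\mathrm iu\,\varepsilon^\top H\varepsilon+\mathrm it\,\ell^\top\varepsilon)$ and $\varphi(u)=\mathsf EF$. Let $Q_j=\sum_kH_{jk}\varepsilon_k$ and $y_j=2uQ_j+t\ell_j$. Neither $Q_j$ nor $Fe^{-\mathrm i\varepsilon_jy_j}$ involves $\varepsilon_j$.

Since $\mathsf E|\varepsilon_j|^3\le\sqrt\mu$, Taylor's formula gives, for real $y$,
$$
|\mathsf E(\varepsilon_je^{\mathrm i\varepsilon_jy})-\mathrm iy\,\mathsf Ee^{\mathrm i\varepsilon_jy}|\le2\sqrt\mu\,y^2.
$$
Applying this conditionally on the other labels yields
$$
\varphi'(u)=\mathrm i\sum_j\mathsf E(Q_j\varepsilon_jF)=-\mathsf E\Big(F\sum_jQ_jy_j\Big)+O\Big(\sqrt\mu\sum_j\mathsf E|Q_j|y_j^2\Big).
$$
Let $\rho_j^2=\sum_kH_{jk}^2$. For the main term, $\mathsf E\sum_jQ_j^2=\|H\|_F^2$, and
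$$
\mathsf{Var}\sum_jQ_j^2\le2\operatorname{tr}H^4+\mu\sum_j\rho_j^4\le2\Delta,\qquad\mathsf E\Big(\sum_j\ell_jQ_j\Big)^2=\|H\ell\|^2\le B^2\Delta^{1/2}.
$$
For the error term, use $\mathsf EQ_j^4\le3\rho_j^4+\mu\sum_kH_{jk}^4$ and Hölder's inequality:
$$
\sqrt\mu\sum_j\mathsf E|Q_j|^3\le\|H\|_F\Big(\mu\sum_j\mathsf EQ_j^4\Big)^{1/2}\le B(3\Delta)^{1/2},
$$
$$
\sqrt\mu\sum_j\ell_j^2\,\mathsf E|Q_j|\le\Big(\mu\sum_j\rho_j^4\Big)^{1/4}\big(\sqrt\mu\max_j|\ell_j|\big)^{1/2}\|\ell\|^{3/2}\le B^2\Delta^{1/4}.
$$
Thus $\varphi'(u)=-2u\|H\|_F^2\varphi(u)+O(\Delta^{1/4})$. Solving this equation from $0$ to $t$ proves (b). ∎

Lemmas 6 and 7 combine into the conditional limit theorem used in both main proofs.

**Lemma 8.** *Assume $V_{2,2}<\infty$, and let $\tilde b_n$ be pooled bandwidths satisfying (6). Let $\ell\in\mathbb R^n$ be a function of the data with $\sum_i\ell_i=0$ and $\|\ell\|+\sqrt\mu\max_i|\ell_i|=O_{\mathsf P}(1)$. Put $H=H_{\tilde b_n}$. Then, for every real $t$,*
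$$
\mathsf E^*e^{\mathrm it(\eta^\top H\eta+\ell^\top\eta)}-e^{-t^2\sigma^2/2}\,\mathsf E^*e^{\mathrm it\ell^\top\eta}\to0\quad\text{in probability}.
$$

*Proof.* Choose intervals $\mathcal B_n$ as in Lemma 6 with $\mathsf P(\tilde b_n\in\mathcal B_n)\to1$. For $G=G_M$, Lemmas 6 and 7(b) give the assertion with $H^G$ and $\sigma_G$ in place of $H$ and $\sigma$. By Lemmas 7(a) and 6(a),
$$
\mathsf E^*\{\eta^\top(H-H^G)\eta\}^2\le C(\|H\|_F^2-\|H^G\|_F^2)\to C(\sigma^2-\sigma_G^2)/2
$$
in probability. Let $M\to\infty$. ∎

The last lemma derives the necessary conditions from tightness alone.

**Lemma 9.** *Let $f$ be any density, let $b=b_n\to0$ and $t_n$ be deterministic, and put $T_n^\circ=h^{1/2}\{T_n(b)-t_n\}$.*

*(a) If $T_n^\circ$ is tight, then $m^2h\to\infty$.*

*(b) If $m^2h\to\infty$ and either $T_n^\circ$ or $S_n(b)$ is tight, then $V_{2,2}<\infty$.*

*Proof.* For $i\le n_1$, take independent copies $\mathfrak Z_i'$ and independent uniform signs $\tau_i$. Let $\Pi(\tau)$ be the tight statistic, recomputed with $\mathfrak Z_i'$ in place of $\mathfrak Z_i$ whenever $\tau_i=-1$. It has the same law as the original statistic. It is also a multilinear polynomial of degree at most two in $\tau$. By (P), the sum $\Sigma_n$ of its squared coefficients is $O_{\mathsf P}(1)$.

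(a) Let $D_i$ be the change in $\Pi$ when $\tau_i$ is flipped. The average of $\sum_iD_i^2$ over the signs is at most $8\Sigma_n$. For each $\epsilon>0$, the proportion of indices $i\le n_1$ with $|D_i|>\epsilon$ therefore tends to zero in probability, and hence in mean. The $D_i$ are identically distributed, so $D_1\to0$ in probability.

Now $D_1$ has the law of $\gamma_1\Xi_n$, where $\gamma_1=h^{1/2}A_d(b)\alpha_1^2\asymp(m^2h)^{-1/2}$ and
$$
\Xi_n=w(\mathfrak Z_1)-w(\mathfrak Z_1')+2\sum_{j\ge2}\frac{\alpha_j}{\alpha_1}\,\frac{\kappa_b(\mathfrak Z_1,\mathfrak Z_j)-\kappa_b(\mathfrak Z_1',\mathfrak Z_j)}{A_d(b)} .
$$
Condition on $(\mathfrak Z_1,\mathfrak Z_1')=(X,X')$. Almost surely $c:=w(X)-w(X')\ne0$. The summands are conditionally independent. By (B.1) and $|\alpha_j|\le\alpha_1$, they are bounded by a number $B=B(X,X')$ that does not depend on $n$.

Since $\sum_{j\ge2}\alpha_j=-\alpha_1$, (B.1) and dominated convergence show that the conditional mean of $\Xi_n$ tends to $c$. Conditionally, we also have $\mathsf E\Xi_n^4\le C\{(\mathsf E\Xi_n^2)^2+B^2\mathsf E\Xi_n^2\}$. The Paley–Zygmund inequality gives
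$$
\liminf_n\mathsf P(|\Xi_n|>|c|/2\mid X,X')>0.
$$
By Fatou's lemma, no subsequence of $\Xi_n$ tends to zero in probability. Hence $\gamma_1\to0$, which proves (a).

(b) For either statistic, the coefficient of $\tau_i\tau_j$ is $h^{1/2}\alpha_1^2c_{ij}/2$, where
$$
c_{ij}=\kappa_b(\mathfrak Z_i,\mathfrak Z_j)-\kappa_b(\mathfrak Z_i',\mathfrak Z_j)-\kappa_b(\mathfrak Z_i,\mathfrak Z_j')+\kappa_b(\mathfrak Z_i',\mathfrak Z_j').
$$
Thus the average $\mathcal A_n$ of $hc_{ij}^2$ over $i<j\le n_1$ is $O_{\mathsf P}(1)$.

Fix $G=G_M$. Then $\mathcal A_n$ is at least the average of
$$
y_{ij}=h\min\{|c_{ij}|,\kappa_b^G(\mathfrak Z_i,\mathfrak Z_j)\}^2.
$$
This is a $U$-statistic in the pairs $(\mathfrak Z_i,\mathfrak Z_i')$. By (B.2), its variance is $\ll1/m+1/(m^2h)\to0$.

To bound its mean from below, let $X\in G$. By (B.1), for small $b$ the set $\{Y:\kappa_b(X,Y)>1\}$ lies in $\{Y:\Phi(X,Y)\le\sqrt b\}$. The latter has $\lambda$-measure at most $e\,z(b^{-1/2})\to0$. Since the law of $\mathfrak Z_1$ is absolutely continuous with respect to $\lambda$,
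$$
\sup_{X\in G}\mathsf P\{\kappa_b(X,\mathfrak Z_1)>1\}\to0.
$$
Given $\mathfrak Z_1,\mathfrak Z_2\in G$, we therefore have $c_{12}\ge\kappa_b(\mathfrak Z_1,\mathfrak Z_2)-2$ with conditional probability tending to one uniformly. Lemma 5(c) and Minkowski's inequality give
$$
\mathsf Ey_{12}\ge\{1-o(1)\}\,h\,\mathsf E\{\kappa_b^G(\mathfrak Z_1,\mathfrak Z_2)-2\}_+^2\to\sigma_G^2/2 .
$$
Consequently $\mathcal A_n\ge\sigma_{G_M}^2/2-o_{\mathsf P}(1)$ for every $M$. Tightness of $\mathcal A_n$ forces $v_dV_{2,2}=\sup_M\sigma_{G_M}^2<\infty$. ∎
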